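# Sharp Quantitative Characterizations of Sufficient Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Guu proved that a real square matrix is column sufficient if and only if all 2×2 principal submatrices of its principal pivotal transforms are. We strengthen their theorem by showing that a family of inequalities expressing column sufficiency or sufficiency passes from these submatrices to the whole matrix with no change in the constants. For a sufficient matrix, let $h_r$ be the largest value of $1+4\kappa$, where $\kappa$ is the handicap, over the $r\times r$ principal submatrices of its principal pivotal transforms. We prove that $h_r/\lfloor r^2/4\rfloor$ is nonincreasing for $r\ge2$. Thus the 2×2 submatrices determine $1+4\kappa$ for a sufficient matrix of order $n\geq 2$ to within the factor $\lfloor n^2/4\rfloor$. This factor is attained, and it remains asymptotically best possible when the rows may be rescaled. The inequalities also pass from the Jacobians of a $C^1$ map on an open rectangle to the map itself.

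## 1. INTRODUCTION

Let $M\in\mathbb R^{n\times n}$, and write $y=Mx$. Following Cottle, Pang, and Venkateswaran [3], one calls $M$ *column sufficient* if the products $x_iy_i$ can all be nonpositive only when they all vanish. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties. The *handicap* $\kappa(M)$ is the least $\kappa\ge0$ such that

$$
\sum_{x_iy_i<0}|x_iy_i|\le(1+4\kappa)\sum_{x_iy_i>0}x_iy_i\qquad\text{for all }x\in\mathbb R^n, \tag{1}
$$

and is infinite if there is no such $\kappa$. Matrices satisfying (1) form the class $\mathbf P_*(\kappa)$. We shall work with $h(M)=1+4\kappa(M)$.

By results of Kojima et al. [10], Guu and Cottle [9], and Väliaho [15], the handicap is finite exactly for sufficient matrices. Its size governs the known complexity bounds of interior-point methods for the linear complementarity problem [10, 11], and it can be exponential in $n$ [5]. Recognizing column sufficient or sufficient matrices is co-NP-complete [14, 11].

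Call a principal submatrix of a principal pivotal transform of $M$ a *piece* of $M$. The main theorem of Cottle and Guu [2] says that column sufficiency is decided by the pieces of order 2. It does not say how large the negative products can be in comparison with the positive ones. Three later papers come closest to this question.

- Väliaho [16] found the handicap in order 2 and gave an exact recursive method, which works through pieces of higher orders as well.
- E.-Nagy and Végh [6, Lemma 3.3] showed that combinations of two vertices of certain polytopes capture the handicap to within a factor $(n+1)^2$ and an additive constant. Such a combination can have many nonzero products, whereas a piece of order 2 involves only two.
- Ma, Végh, and Vladu [11, Theorem 1.1] expressed the handicap through the supremum of $\|(I+DMD)^{-1}\|_2$ over all positive diagonal matrices $D$.

Our purpose is to determine how much quantitative information the small pieces carry. Theorem 1 extends the Cottle–Guu theorem to a family of inequalities, with no loss in the constants. One instance is that, for sufficient $M$ of order $n\ge 2$,

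$$
\sqrt{|x_iy_i|}\le\sum_{x_jy_j>0}g_{ij}\sqrt{x_jy_j}\qquad\text{whenever }x_iy_i<0, \tag{2}
$$

where every $g_{ij}$ is best possible and is read off from the pieces of order 2. Theorem 2 shows that each member of the family characterizes either the column sufficient or the sufficient matrices.

Theorem 3 concerns the largest value $h_r(M)$ of $h$ over the pieces of order $r$. For sufficient $M$ and $2\le r\le n$ it gives

$$
h_r(M)\le h(M)\le\frac{\lfloor n^2/4\rfloor}{\lfloor r^2/4\rfloor}\,h_r(M),
$$

and both bounds are attained for every $n$ and $r$. Theorem 4 treats the optimized handicap of [6]. Theorem 5 extends Theorem 1 to $C^1$ maps on open rectangles, and shows that such a map is a $\mathbf P_*(\kappa)$-map if and only if all its Jacobians belong to $\mathbf P_*(\kappa)$. To our knowledge these theorems are new, apart from the special cases and easy implications identified below. The Cottle–Guu theorem is used in their proofs.

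## 2. BASIC PROPERTIES

Let $[n]=\{1,\dots,n\}$, and let $L(M)=\{(x,Mx):x\in\mathbb R^n\}$ be the graph of $M$. We regard $z=(x,y)\in\mathbb R^{2n}$ as a list of pairs $z_k=(x_k,y_k)$ and put

$$
\pi_k(z)=x_ky_k,\qquad \pi^\pm(z)=\sum_k\max\{\pm\pi_k(z),0\}.
$$

Thus $h(M)$ is the least $H\ge1$ for which $\pi^-\le H\pi^+$ on $L(M)$. We write $N(z)=\{k:\pi_k(z)<0\}$. Complements in $[n]$ are marked by a bar, and $\|\cdot\|$ is the Euclidean or spectral norm.

If $M_{\alpha\alpha}$ is nonsingular, the principal pivotal transform $\wp_\alpha(M)$ is the matrix whose graph arises from $L(M)$ by interchanging $x_k$ and $y_k$ for $k\in\alpha$. The empty set is allowed, with $\det M_{\emptyset\emptyset}=1$. We call $\wp_\alpha(M)_{SS}$ a piece *on* $S$, and its rows and columns keep their labels. As usual, $\mathbf P$ and $\mathbf P_0$ denote the matrices whose principal minors are all positive and all nonnegative, respectively.

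We shall need the following facts.

**(A1)** Column sufficient matrices belong to $\mathbf P_0$ [3].

**(A2)** $M\in\mathbf P$ if and only if every nonzero $z\in L(M)$ has a positive product $\pi_k(z)$ [8].

**(A3)** For $n\ge2$, the matrix $M$ is column (row) sufficient if and only if all its pieces of order 2 are column (row) sufficient [2, Theorems 2 and 2′].

**(A4)** Up to interchanges within pairs, every vector in the graph of a piece on $S$ extends to a vector $z\in L(M)$ with $\pi_k(z)=0$ for $k\notin S$. To see this, set the remaining independent variables equal to zero. Also, a piece of a piece of $M$ is a piece of $M$, since $\wp_\sigma(\wp_\alpha(M))=\wp_{\alpha\triangle\sigma}(M)$. Hence $h_1\le h_2\le\dots\le h_n=h$.

**(A5)** For $A=\operatorname{diag}(a)$ and $B=\operatorname{diag}(b)$, expansion by rows gives

$$
\det(A+BM)=\sum_{\alpha\subseteq[n]}\det M_{\alpha\alpha}\prod_{k\in\alpha}b_k\prod_{k\notin\alpha}a_k .
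$$

In particular, $A+BM\in\mathbf P$ when $M\in\mathbf P_0$ and $a,b>0$.

By a *system of positive forms* we mean linear forms $\ell_k(z)=a_kx_k+b_ky_k$, $k\in[n]$, with $a_k,b_k>0$. If $M\in\mathbf P_0$, then by (A5) the map $\ell=(\ell_1,\dots,\ell_n)$ is a bijection from $L(M)$ onto $\mathbb R^n$. Note that $\ell_k(z)=0$ implies $\pi_k(z)\le0$, with equality only if $z_k=0$.

The next lemma connects a matrix with its pieces. Its model is the representation of a weighted least-squares solution as a convex combination of basic solutions; see Ben-Tal and Teboulle [1]. Column sufficiency is used to dispose of the singular terms.

**Lemma 1.** *Let $M$ be column sufficient, let $\ell$ be a system of positive forms, and let $\emptyset\ne S\subseteq[n]$. Suppose that $z\in L(M)$ and $\ell_k(z)=0$ for all $k\notin S$. Then $(z_k)_{k\in S}$ is a convex combination of vectors $w=(w_k)_{k\in S}$ such that*

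(i) *$\ell_k(w)=\ell_k(z)$ for $k\in S$;*

(ii) *up to interchanges within pairs, $w$ lies in the graph of a piece of $M$ on $S$.*

*Proof.* Write $z=(x,Mx)$, $Q=A+BM$, and $q=Qx=\ell(z)$. For $\beta\subseteq\bar S$, form $Q_\beta$ from $Q$ by replacing row $k$ with row $k$ of $M$ if $k\in\beta$, and with row $k$ of the identity matrix if $k\in\bar S\setminus\beta$. Put

$$
\lambda_\beta=\prod_{k\in\beta}b_k\prod_{k\in\bar S\setminus\beta}a_k,\qquad \xi^\beta=(\operatorname{adj}Q_\beta)q,\qquad z^\beta=(\xi^\beta,M\xi^\beta).
$$

Expand $\det Q$, and the determinants in Cramer's rule, along the rows in $\bar S$. Since $q$ vanishes in those rows, we obtain

$$
\det Q=\sum_\beta\lambda_\beta\det Q_\beta,\qquad(\det Q)\,z=\sum_\beta\lambda_\beta z^\beta. \tag{3}
$$

By (A1) and (A5), $\det Q>0$ and

$$
\det Q_\beta=\sum_{\sigma\subseteq S}\det M_{\beta\cup\sigma,\,\beta\cup\sigma}\prod_{k\in\sigma}b_k\prod_{k\in S\setminus\sigma}a_k\ge0. \tag{4}
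$$

The equation $Q_\beta\xi^\beta=(\det Q_\beta)q$ says that $z^\beta$ has $y_k=0$ on $\beta$, has $x_k=0$ on $\bar S\setminus\beta$, and satisfies $\ell_k(z^\beta)=(\det Q_\beta)q_k$ on $S$.

Suppose that $\det Q_\beta=0$. Then all products of $z^\beta$ are nonpositive, so they all vanish. Since $\ell_k(z^\beta)=0$ on $S$, it follows that $z^\beta_k=0$ for $k\in S$.

Suppose that $\det Q_\beta>0$. By (4), $\wp_{\beta\cup\sigma}(M)$ exists for some $\sigma\subseteq S$. Its independent variables with indices in $\bar S$ vanish at $z^\beta$. Hence $w^\beta=(z^\beta_k)_{k\in S}/\det Q_\beta$ satisfies (i) and (ii).

Now (3) expresses $(z_k)_{k\in S}$ as a convex combination of these $w^\beta$, with weights $\lambda_\beta\det Q_\beta/\det Q$. ∎

## 3. A GENERALIZATION OF THE COTTLE–GUU THEOREM

In this paper a *mean* is a continuous, concave, symmetric, positively homogeneous function $\mu:\mathbb R_+^2\to\mathbb R_+$ with $\mu(1,1)=1$ and $\mu(1,0)=0$. Such a function is superadditive. It is therefore nondecreasing in each variable, and $\mu(s,t)\ge\min\{s,t\}$. We say that $\mu$ is of *bounded type* if $\sup_t\mu(t,1)<\infty$. The minimum and the harmonic mean are of bounded type, while the geometric and logarithmic means are not.

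For $(s,t)\in\mathbb R^2$, let $\mu^+(s,t)=\mu(|s|,|t|)$ if $st>0$, and let $\mu^-(s,t)=\mu(|s|,|t|)$ if $st<0$. Elsewhere these functions are zero. Both are continuous and symmetric.

**Definition.** Let $\mu$ be a mean, and let $\Gamma=(\gamma_{ij})$ be a nonnegative $n\times n$ matrix with zero diagonal. We call $M$ *$(\mu,\Gamma)$-sufficient* if every $z\in L(M)$ satisfies

$$
\mu^-(z_i)\le\sum_{j=1}^n\gamma_{ij}\,\mu^+(z_j),\qquad i=1,\dots,n. \tag{5}
$$

We call $M$ *$(\mu,\Gamma)$-sufficient of order 2* if $M_{SS}$ is $(\mu,\Gamma_{SS})$-sufficient whenever $|S|=2$.

A $(\mu,\Gamma)$-sufficient matrix is plainly column sufficient. We first work out the case $n=2$.

**Lemma 2.** *Let $M\in\mathbb R^{2\times2}$ belong to $\mathbf P_0$, and put $\delta=\det M$. Let $c_{12}\in[0,\infty]$ be the least constant such that $\mu^-(z_1)\le c_{12}\,\mu^+(z_2)$ on $L(M)$, taken to be $\infty$ if no finite constant exists. Define $c_{21}$ likewise.*

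(i) *If $m_{12}=0$, then $c_{12}=0$. Otherwise, for the geometric mean and the minimum respectively,*

$$
c_{12}=\frac{|m_{12}|}{\sqrt{m_{11}m_{22}}+\sqrt\delta},\qquad c_{12}=\frac{|m_{12}|}{\min\{1+m_{11},\,m_{22}+\delta\}}. \tag{6}
$$

(ii) *If $\mu$ is of bounded type, then $c_{12}$ and $c_{21}$ are both finite if and only if $M$ is column sufficient.*

(iii) *If $\mu$ is not of bounded type, then they are both finite if and only if $M$ is sufficient.*

*Proof.* We have $\pi_1(z)<0$ exactly when $x_1\ne0$ and $y_1=-sx_1$ for some $s>0$. This is impossible if $m_{12}=0$. If $m_{12}\ne0$, it means that $z$ is a nonzero multiple of the vector given by

$$
z_1=(-m_{12},\,m_{12}s),\qquad z_2=(m_{11}+s,\ \delta+m_{22}s). \tag{7}
$$

In that case

$$
c_{12}=|m_{12}|\,\sup_{s>0}\frac{\mu(1,s)}{\mu(m_{11}+s,\ \delta+m_{22}s)}. \tag{8}
$$

For the geometric mean, the square of the quotient is the reciprocal of $m_{11}\delta/s+m_{22}s+m_{11}m_{22}+\delta$, whose infimum is $(\sqrt{m_{11}m_{22}}+\sqrt\delta)^2$. For the minimum, the quotient is largest at $s=1$. This proves (i).

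For a general mean and $m_{12}\ne0$ there are four cases.

- If $\delta>0$, the denominator in (8) is at least $\min\{1,\delta\}\,\mu(s,1)$, so $c_{12}<\infty$.
- If $m_{11}m_{22}>0$, it is at least $\min\{m_{11},m_{22}\}\,\mu(1,s)$, so $c_{12}<\infty$.
- If $\delta=m_{11}=0<m_{22}$, the quotient equals $\mu(1/s,1)/\mu(1,m_{22})$. Hence $c_{12}<\infty$ exactly when $\mu$ is of bounded type.
- If $\delta=m_{22}=0$, then $c_{12}=\infty$.

On the other hand, (7) and its counterpart for the second index show that $M$ is column sufficient exactly when

$$
m_{12}\ne0\Rightarrow\delta+m_{22}>0\qquad\text{and}\qquad m_{21}\ne0\Rightarrow\delta+m_{11}>0 .
$$

Applying this to $M^T$ as well, we see that $M$ is sufficient exactly when it is diagonal or $\delta+m_{11}m_{22}>0$. Comparison with the four cases gives (ii) and (iii). ∎

The next lemma replaces $\mu$ by linear forms adapted to a given vector.

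**Lemma 3.** *Let $\mu$ be a mean, $z\in\mathbb R^{2n}$, and $\varepsilon>0$. There is a system of positive forms such that*

(i) *$\ell_i(z)=0$ for $i\in N(z)$;*

(ii) *$|\ell_j(z)|\le\mu^+(z_j)+\varepsilon$ for $j\notin N(z)$;*

(iii) *$\mu^+(w_j)\le|\ell_j(w)|$ for $j\notin N(z)$ and all $w$.*

*Moreover, $\mu^-$ is a norm on each line $\{(s,t):a_is+b_it=0\}$.*

*Proof.* For $i\in N(z)$, take $(a_i,b_i)=(|y_i|,|x_i|)$. For $j\notin N(z)$, let $(a_j,b_j)$ be a supergradient of $\mu$ at $(|x_j|+\theta,|y_j|+\theta)$, where $\theta>0$. By homogeneity, $a_js+b_jt\ge\mu(s,t)$ on $\mathbb R_+^2$, with equality at that point. Thus $a_j,b_j\ge0$, (iii) holds, and

$$
|\ell_j(z)|=a_j|x_j|+b_j|y_j|\le\mu(|x_j|+\theta,\,|y_j|+\theta).
$$

The right side tends to $\mu^+(z_j)$ as $\theta\to0$. Choosing $\theta$ small, and then increasing $a_j$ and $b_j$ slightly, gives (ii) with positive coefficients. Finally, on the line in question $\mu^-(s,t)=\mu(1,a_i/b_i)\,|s|$. ∎

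We can now prove the main result of this section.

**Theorem 1.** *Let $M\in\mathbb R^{n\times n}$ with $n\ge2$, let $\mu$ be a mean, and let $\Gamma$ be nonnegative with zero diagonal. Then the following are equivalent:*

(i) *$M$ is $(\mu,\Gamma)$-sufficient;*

(ii) *every principal pivotal transform of $M$ is $(\mu,\Gamma)$-sufficient of order 2.*

*Proof.* That (i) implies (ii) follows from (A4) and the symmetry of $\mu^\pm$.

Assume (ii). By (A3), $M$ is column sufficient. Fix $z\in L(M)$, $i\in N=N(z)$, and $\varepsilon>0$, and take $\ell$ from Lemma 3. For $j\in\bar N$, let $z^j\in L(M)$ be determined by $\ell(z^j)=\ell_j(z)e_j$, where $e_j$ is the $j$th unit vector. Since $\ell(z)$ vanishes on $N$, we have $z=\sum_{j\in\bar N}z^j$.

Apply Lemma 1 to $z^j$ with $S=\{i,j\}$. It represents $(z^j_i,z^j_j)$ as a convex combination of vectors $w$ that come from pieces on $S$ and satisfy $\ell_i(w)=0$ and $\ell_j(w)=\ell_j(z)$. For each of them, our assumption and Lemma 3(iii) give

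$$
\mu^-(w_i)\le\gamma_{ij}\,\mu^+(w_j)\le\gamma_{ij}\,|\ell_j(z)|.
$$

All the pairs $w_i$, $z_i^j$, and $z_i$ lie on the line $\ell_i=0$, where $\mu^-$ is a norm. Consequently

$$
\mu^-(z_i)\le\sum_{j\in\bar N}\mu^-(z^j_i)\le\sum_{j\in\bar N}\gamma_{ij}\,|\ell_j(z)|\le\sum_{j\in\bar N}\gamma_{ij}\bigl(\mu^+(z_j)+\varepsilon\bigr).
$$

Letting $\varepsilon\to0$ proves (5) for $i\in N$. For $i\notin N$ its left side is zero. ∎

**Theorem 2.** *Let $M\in\mathbb R^{n\times n}$ with $n\ge2$, and let $\mu$ be a mean.*

(i) *If $\mu$ is of bounded type, then $M$ is column sufficient if and only if it is $(\mu,\Gamma)$-sufficient for some $\Gamma$.*

(ii) *Otherwise, $M$ is sufficient if and only if it is $(\mu,\Gamma)$-sufficient for some $\Gamma$.*

*When such a $\Gamma$ exists, there is an entrywise least one. Its $(i,j)$ entry, for $i\ne j$, is the maximum of $c_{ij}$ over the pieces of $M$ on $\{i,j\}$.*

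*Proof.* Each of the conditions on $M$ implies that all pieces of order 2 are column sufficient, and so belong to $\mathbf P_0$. There are finitely many pieces. The assertions now follow from Theorem 1, Lemma 2, and (A3). ∎

For sufficient $M$, let $G(M)=(g_{ij})$ be the least $\Gamma$ for the geometric mean. Then (5) becomes (2), and the first formula in (6) gives the entries of $G(M)$.

Squaring and summing (2) shows that $h(M)<\infty$. Conversely, if $h(M)<\infty$, then (2) holds with the coefficients $\sqrt{h(M)}$. The existence statement in Theorem 2(ii), for the geometric mean, is thus equivalent to the known theorem of [10, 9, 15]. The minimum gives a counterpart for column sufficient matrices, whose handicap may be infinite.

## 4. SHARP BOUNDS FOR THE HANDICAP

A column sufficient matrix of order 2 cannot have two negative products at once. Hence, for sufficient $M$,

$$
h_2(M)=\max\Bigl\{1,\ \max_{i\ne j}g_{ij}^2\Bigr\}. \tag{9}
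$$

For $n=2$ this is Väliaho's formula [16].

To treat pieces of higher order, we use positive vectors $a,b$ with $4a_kb_k=1$ and put

$$
u_k(z)=a_kx_k+b_ky_k,\qquad v_k(z)=a_kx_k-b_ky_k,\qquad\text{so that}\quad\pi_k=u_k^2-v_k^2 .
$$

Given $z$ and $\varepsilon>0$, these forms can be chosen so that, with $N=N(z)$,

$$
u_N(z)=0,\qquad\|v_N(z)\|^2=\pi^-(z),\qquad\|u_{\bar N}(z)\|^2\le\pi^+(z)+\varepsilon. \tag{10}
$$

Indeed, if $\pi_k(z)\ne0$, take $a_k|x_k|=b_k|y_k|$. If $\pi_k(z)=0$, a small value of $a_k$ or of $b_k$ makes $|u_k(z)|$ as small as desired.

If $M\in\mathbf P_0$, then $v=Cu$ on $L(M)$, where $C=(A-BM)(A+BM)^{-1}$. This is the Cayley transform of a diagonal scaling of $M$, and is closely related to the inverses used in [11]. Its off-diagonal blocks are controlled by the pieces of $M$.

**Lemma 4.** *Let $M$ be sufficient, and let $\alpha,\beta\subseteq[n]$ be disjoint and nonempty, with $|\alpha|+|\beta|=r$. Then $\|C_{\alpha\beta}\|^2\le h_r(M)$.*

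*Proof.* Let $z\in L(M)$ be any vector for which $u(z)$ is supported in $\beta$. Apply Lemma 1 with $\ell=u$ and $S=\alpha\cup\beta$. Each resulting vector $w$ has $\pi_i(w)=-v_i(w)^2$ for $i\in\alpha$, and $\pi_j(w)\le u_j(z)^2$ for $j\in\beta$. Therefore

$$
\|v_\alpha(w)\|^2\le\pi^-(w)\le h_r(M)\,\pi^+(w)\le h_r(M)\,\|u_\beta(z)\|^2 .
$$

By convexity, $v_\alpha(z)=C_{\alpha\beta}u_\beta(z)$ obeys the same bound. Since $u_\beta(z)$ is arbitrary, the lemma follows. ∎

**Theorem 3.**

(i) *If $M\in\mathbb R^{n\times n}$ is sufficient and $2\le r\le s\le n$, then*

$$
h_r(M)\le h_s(M)\le\frac{\lfloor s^2/4\rfloor}{\lfloor r^2/4\rfloor}\,h_r(M). \tag{11}
$$

(ii) *For every $n\ge2$ and $H\ge1$, there is a $\mathbf P$-matrix of order $n$ with $h_r=H\lfloor r^2/4\rfloor$ for $r=2,\dots,n$.*

(iii) *Let $1\le H_2\le\dots\le H_m$ be real numbers such that $H_r/\lfloor r^2/4\rfloor$ is nonincreasing. Then some $\mathbf P$-matrix, of order at least $m$, has $h_r=H_r$ for $r=2,\dots,m$.*

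*Proof.* (i) The first inequality is contained in (A4). For the second, let $n\ge3$ and $p=\lceil n/2\rceil$. We shall show that

$$
h(M)\le\frac p{p-1}\,h_{n-1}(M). \tag{12}
$$

Take $z\in L(M)$ with $N=N(z)\ne\emptyset$. Column sufficiency gives $\bar N\ne\emptyset$. Choose the forms as in (10). Then $v_N(z)=C_{N\bar N}u_{\bar N}(z)$, so

$$
\pi^-(z)\le\|C_{N\bar N}\|^2\bigl(\pi^+(z)+\varepsilon\bigr). \tag{13}
$$

One of the matrices $C_{N\bar N}$ and $C_{N\bar N}^T$ has $q\ge p\ge2$ rows. Call it $X$, and let $X_k$ arise from $X$ by deleting row $k$. Lemma 4 gives $\|X_k\|^2\le h_{n-1}(M)$. For every vector $\xi$,

$$
(q-1)\|X\xi\|^2=\sum_{k=1}^q\|X_k\xi\|^2\le q\,h_{n-1}(M)\,\|\xi\|^2 .
$$

Thus $\|X\|^2\le\frac p{p-1}h_{n-1}(M)$. Substituting in (13) and letting $\varepsilon\to0$ proves (12).

For both parities of $n$, we have $p/(p-1)=\lfloor n^2/4\rfloor/\lfloor(n-1)^2/4\rfloor$. Apply (12) to each piece of order $s\ge3$, which is again sufficient, and use (A4). This gives (11) for $r=s-1$. The general case follows by multiplication.

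(ii) Let $E$ be the $\lfloor n/2\rfloor\times\lceil n/2\rceil$ matrix of ones. For $\gamma>0$, put

$$
U(n,\gamma)=\begin{pmatrix}I&2\gamma E\\0&I\end{pmatrix}\in\mathbf P .
$$

A principal pivot only changes the signs of some rows of $E$. Consider a piece with $p$ indices in the first block and $q$ in the second, and split $x=(\xi,\eta)$ accordingly. The products in the second block are $\eta_j^2$. Those in the first block satisfy

$$
\xi_i\Bigl(\xi_i\pm2\gamma\sum_j\eta_j\Bigr)\ge-\gamma^2\Bigl(\sum_j\eta_j\Bigr)^2\ge-\gamma^2q\,\|\eta\|^2,
$$

with equality when all $\eta_j=1$ and $\xi_i=\mp\gamma q$. The piece therefore has $h=\max\{1,\gamma^2pq\}$. It follows that

$$
h_r(U(n,\gamma))=\max\{1,\ \gamma^2\lfloor r^2/4\rfloor\},\qquad 2\le r\le n .
$$

Take $\gamma^2=H$.

(iii) Let $M$ be the direct sum of the matrices $U(k,\gamma_k)$, $k=2,\dots,m$, where $\gamma_k^2=H_k/\lfloor k^2/4\rfloor$. The pieces of a direct sum are direct sums of pieces, and $h$ of a direct sum is the largest $h$ of a summand. Hence, for $2\le r\le m$,

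$$
h_r(M)=\max_{2\le k\le m}H_k\,\frac{\lfloor\min\{r,k\}^2/4\rfloor}{\lfloor k^2/4\rfloor}.
$$

The hypotheses show that no term exceeds the one with $k=r$, which is $H_r$. ∎

By (iii), the inequalities (11) and $h_2\ge1$ are the only relations among the numbers $h_2,h_3,\dots$ that hold independently of the order of the matrix.

Theorem 3 also adds information to the test in [2] at no increase in its order of cost. Forming all principal pivotal transforms and evaluating (6) takes $O(n^32^n)$ arithmetic operations, comparisons, and square roots. This decides whether $M$ is sufficient. If it is, the same computation yields $G(M)$, and hence $h(M)$ to within the factor $\lfloor n^2/4\rfloor$.

## 5. THE EFFECT OF ROW SCALING

Multiplying the rows of $M$ by positive numbers leads to an equivalent complementarity problem, but it can change the handicap. E.-Nagy and Végh [6] therefore introduced the optimized handicap. In our notation it corresponds to

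$$
h^*(M)=\inf\{h(DM):D\text{ is a positive diagonal matrix}\}.
$$

The extremal matrices of Section 4 are triangular and have $h^*=1$. One might then hope that scaling removes the quadratic factor in Theorem 3. We show that it does not.

For sufficient $M$, let $\zeta(M)$ be the largest of the numbers $(g_{i_1i_2}g_{i_2i_3}\cdots g_{i_ki_1})^{1/k}$, taken over all cycles of $k\ge2$ distinct indices. The scaling argument in part (i) below is classical [7]. Dadush et al. [4] used it for pairwise circuit imbalances, to which the $g_{ij}$ are analogous, and it is applied to Newton matrices in [11].

**Theorem 4.**

(i) *If $M\in\mathbb R^{n\times n}$ is sufficient and $n\ge2$, then*

$$
\max\{1,\zeta(M)^2\}\le h^*(M)\le\lfloor n^2/4\rfloor\max\{1,\zeta(M)^2\}.
$$

(ii) *For every $n\ge4$ and $0<\varepsilon<1$, there is a $\mathbf P$-matrix $M$ of order $n$ with*

$$
h^*(M)\ge(1-\varepsilon)\lfloor(n-2)^2/4\rfloor\,h_2(M).
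$$

*Since $h_2(M)\ge\max\{1,\zeta(M)^2\}$, the factor $\lfloor n^2/4\rfloor$ in* (i) *is asymptotically best possible.*

*Proof.* (i) Passing to $DM$ multiplies $\pi_k$ by $d_k$. By the minimality of $G$, it replaces $g_{ij}$ with $g_{ij}\sqrt{d_i/d_j}$. Products around cycles are unchanged, so the largest entry of $G(DM)$ is at least $\zeta(M)$.

Given $\lambda>\zeta(M)$, let $\omega_i$ be the largest product of the weights $g_{jk}/\lambda$ along a walk starting at $i$, where the empty walk has product 1. This maximum exists because every cycle has product less than 1. We have $\omega_i\ge g_{ij}\omega_j/\lambda$, so the choice $d_i=\omega_i^{-2}$ makes every entry of $G(DM)$ at most $\lambda$.

By (9), $\inf_Dh_2(DM)=\max\{1,\zeta(M)^2\}$. Now apply Theorem 3(i) to $DM$.

(ii) Partition $[n-2]$ into sets $\alpha$ and $\beta$ with $|\alpha||\beta|=\lfloor(n-2)^2/4\rfloor$. Take $\eta>0$ with $n\eta^2\le1/4$, and put $\theta=\eta^2/4$. Let $L\subseteq\mathbb R^{2n}$ be the $n$-dimensional subspace parametrized by $p,q,t_1,\dots,t_{n-2}$ through

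$$
z_k=(t_k+\eta p,\ t_k-\eta p)\quad(k\in\alpha),\qquad z_k=(t_k+\eta q,\ t_k-\eta q)\quad(k\in\beta),
$$

$$
z_{n-1}=(p,-q),\qquad z_n=(X,Y)=\Bigl(p+\theta q-\eta\sum_{k\in\alpha}t_k,\ \ q+\theta p-\eta\sum_{k\in\beta}t_k\Bigr).
$$

The products are $t_k^2-\eta^2p^2$ on $\alpha$ and $t_k^2-\eta^2q^2$ on $\beta$, together with $\pi_{n-1}=-pq$ and $\pi_n=XY$. They are symmetric under the simultaneous exchange of $p$ with $q$ and of $\alpha$ with $\beta$. We examine the vectors in $L$ that have at most one positive product.

*Case I: $\pi_k\le0$ for all $k\le n-2$.* Then $|t_k|\le\eta|p|$ on $\alpha$ and $|t_k|\le\eta|q|$ on $\beta$. Hence $X=\rho p+\theta q$ and $Y=\rho'q+\theta p$ for some $\rho,\rho'\in[3/4,5/4]$. Multiplying, we obtain

$$
\pi_n+c\,\pi_{n-1}=\theta(\rho p^2+\rho'q^2),\qquad c=\rho\rho'+\theta^2\in[1/2,2]. \tag{14}
$$

If neither $\pi_{n-1}$ nor $\pi_n$ is positive, then $p=q=0$, and so $z=0$. In particular, $x=0$ forces $z=0$ on $L$. Thus $L=L(M)$ for a matrix $M$, and $M\in\mathbf P$ by (A2).

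If exactly one of $\pi_{n-1},\pi_n$ is positive, call its value $\omega$. By (14), the other has absolute value at most $2\omega$, and $\theta(p^2+q^2)\le4\omega$. It follows that $|\pi_k|\le\eta^2(p^2+q^2)\le16\omega$ for $k\le n-2$.

*Case II: the only positive product is $\pi_j$, where $j\le n-2$.* By symmetry, let $j\in\alpha$. Since $pq\ge0$, we may assume that $p,q\ge0$. As before,

$$
X=\rho p+\theta q-\eta t_j,\qquad Y=\rho'q+\theta p,\qquad\rho,\rho'\in[3/4,5/4].
$$

If $p=q=0$, no product is negative. Otherwise $Y>0$, so $X\le0$. Writing $t=t_j$, we get

$$
t>0,\qquad p\le2\eta t,\qquad q\le\eta t/\theta,\qquad|X|\le\eta t .
$$

Hence $\pi_j\ge(1-4\eta^4)t^2$. The other products satisfy

$$
|\pi_k|\le4\eta^4t^2\quad(k\in\alpha\setminus\{j\}),\qquad|\pi_k|\le\eta^4t^2/\theta^2=16t^2\quad(k\in\beta),
$$

$$
|\pi_{n-1}|\le2\eta^2t^2/\theta=8t^2,\qquad|\pi_n|\le\eta t\,(2\eta t/\theta+2\theta\eta t)\le16t^2 .
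$$

Together with (A4), the two cases show that

$$
h_2(M)\le\frac{16}{1-4\eta^4}. \tag{15}
$$

Now let $D$ be any positive diagonal matrix, and put $\sigma=\sum_{k\in\alpha}d_k^{-1}$. Choose $p=0$, $q=1$, $t_k=0$ on $\beta$, and $t_k=\theta/(\eta\sigma d_k)$ on $\alpha$. Then $X=0$ and $\pi_{n-1}=\pi_n=0$. For the matrix $DM$, the positive products add up to $\theta^2/(\eta^2\sigma)$, and the negative ones to $-\eta^2\sum_{k\in\beta}d_k$. This choice and the symmetric one give

$$
h(DM)\ge16\sum_{k\in\alpha}d_k^{-1}\sum_{k\in\beta}d_k,\qquad h(DM)\ge16\sum_{k\in\beta}d_k^{-1}\sum_{k\in\alpha}d_k .
$$

Multiply these inequalities and apply the Cauchy–Schwarz inequality on $\alpha$ and on $\beta$. The result is $h(DM)\ge16|\alpha||\beta|$. In view of (15), it remains only to take $4\eta^4\le\varepsilon$. ∎

## 6. AN EXTENSION TO NONLINEAR MAPS

Let $\Omega\subseteq\mathbb R^n$ be an open rectangle, that is, a product of open intervals. Let $F:\Omega\to\mathbb R^n$ be continuously differentiable. An *increment* of $F$ is a vector

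$$
z=\bigl(x^1-x^0,\ F(x^1)-F(x^0)\bigr),\qquad x^0,x^1\in\Omega .
$$

One calls $F$ a *$\mathbf P_*(\kappa)$-map* if all its increments satisfy $\pi^-(z)\le(1+4\kappa)\pi^+(z)$; see, for example, [17].

Gale and Nikaido [8] and Moré and Rheinboldt [12] showed how the $\mathbf P$ and $\mathbf P_0$ properties pass from the Jacobians to the map. We do the same for (1) and (5), keeping the constants. These conditions are not preserved by averaging matrices, so integration along a segment does not suffice. We integrate instead along a path obtained from a variant of Robinson's normal map [13].

**Lemma 5.** *Suppose that $F'(x)\in\mathbf P_0$ for all $x\in\Omega$. Let $z$ be an increment of $F$, and let $\ell$ be a system of positive forms. There is a bounded measurable function $w:[0,1]\to\mathbb R^{2n}$ with $\int_0^1w(\tau)\,d\tau=z$ such that, for almost every $\tau$,*

(i) *$\ell(w(\tau))=\ell(z)$;*

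(ii) *there are $x\in\Omega$ and $w'\in L(F'(x))$ such that, for each $k$, the pairs $w_k(\tau)$ and $w'_k$ either coincide or both have first coordinate zero.*

*Proof.* Let $z$ be the increment from $x^0$ to $x^1$. Choose a compact rectangle $R\subset\Omega$ containing these points, and let $\Pi$ be the Euclidean projection onto $R$. Define

$$
\Phi(\xi)=A\,\Pi\xi+B\bigl(F(\Pi\xi)+\xi-\Pi\xi\bigr),\qquad\xi\in\mathbb R^n .
$$

For any $\xi,\xi'$ we have $\Pi\xi-\Pi\xi'=T(\xi-\xi')$, where $T$ is diagonal with entries in $[0,1]$. Therefore

$$
\Phi(\xi)-\Phi(\xi')=\bigl[(A+BJ)T+B(I-T)\bigr](\xi-\xi'), \tag{16}
$$

where $J$ is the average of $F'$ along the segment from $\Pi\xi'$ to $\Pi\xi$.

If $J$ is replaced by $F'(x)$ with $x\in R$, the matrix in brackets has positive determinant. Indeed, its determinant is affine in each diagonal entry of $T$, and is positive by (A5) when these entries are 0 or 1. These nonsingular matrices form a compact set, and $F'$ is uniformly continuous on $R$. So (16) yields $c,\theta>0$ such that

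$$
\|\Phi(\xi)-\Phi(\xi')\|\ge c\,\|\xi-\xi'\|\qquad\text{whenever }\|\xi-\xi'\|\le\theta .
$$

By invariance of domain, $\Phi$ is a local homeomorphism. It is proper, because $\Phi(\xi)-B\xi$ is bounded. Hence it is a covering map of $\mathbb R^n$, and so a homeomorphism. The last inequality shows that its inverse is locally Lipschitz.

For $0\le\tau\le1$, put

$$
\xi(\tau)=\Phi^{-1}\bigl((1-\tau)\Phi(x^0)+\tau\Phi(x^1)\bigr),\qquad x(\tau)=\Pi\xi(\tau),\qquad y(\tau)=F(x(\tau))+\xi(\tau)-x(\tau).
$$

The path $(x(\tau),y(\tau))$ is Lipschitz and runs from $(x^0,F(x^0))$ to $(x^1,F(x^1))$. Let $w=(\dot x,\dot y)$. Then $w$ has integral $z$, and (i) holds because $Ax(\tau)+By(\tau)$ is affine in $\tau$.

Consider a point $\tau\in(0,1)$ at which $\xi$ and $x$ are differentiable, and set $w'=(\dot x,F'(x(\tau))\dot x)$. If $\xi_k(\tau)$ is interior to the $k$th side of $R$, then $\xi_k-x_k$ vanishes near $\tau$, so $w_k(\tau)=w'_k$. Otherwise $x_k$ has an extremum at $\tau$, so $\dot x_k=0$. This proves (ii). ∎

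**Theorem 5.** *Let $F$ be a $C^1$ map from an open rectangle $\Omega\subseteq\mathbb R^n$ to $\mathbb R^n$, where $n\ge2$.*

(i) *Let $\mu$ and $\Gamma$ be as in Theorem 1. All increments of $F$ satisfy* (5) *if and only if every principal pivotal transform of every Jacobian $F'(x)$, $x\in\Omega$, is $(\mu,\Gamma)$-sufficient of order 2.*

(ii) *Let $\kappa\ge0$. Then $F$ is a $\mathbf P_*(\kappa)$-map if and only if $F'(x)\in\mathbf P_*(\kappa)$ for all $x\in\Omega$.*

*Proof.* The inequalities concerned are homogeneous and are preserved under limits. They therefore pass from the increments to the graph of each Jacobian. With Theorem 1, this proves the easy "only if" statements.

In the converse statements the Jacobians are column sufficient, so Lemma 5 applies. By part (ii) of that lemma, $w(\tau)$ has the same values of $\pi_k$ and $\mu^\pm$ as a vector in the graph of a Jacobian. Fix an increment $z$ and $\varepsilon>0$, and let $N=N(z)$.

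For (i), take $\ell$ from Lemma 3. By Theorem 1, $w(\tau)$ satisfies (5) for almost every $\tau$. For $k\in N$ we have $\ell_k(w(\tau))=0$, and hence $\mu^+(w_k(\tau))=0$. Thus, for $i\in N$,

$$
\mu^-(w_i(\tau))\le\sum_{j\in\bar N}\gamma_{ij}\,|\ell_j(z)|\le\sum_{j\in\bar N}\gamma_{ij}\bigl(\mu^+(z_j)+\varepsilon\bigr).
$$

Since $\mu^-$ is a norm on the line $\ell_i=0$, integration gives the same bound for $\mu^-(z_i)$. Let $\varepsilon\to0$.

For (ii), choose $u$ and $v$ as in (10), and take $\ell=u$. Since $u(w(\tau))=u(z)$, we have

$$
\|v_N(w(\tau))\|^2\le\pi^-(w(\tau))\le(1+4\kappa)\,\pi^+(w(\tau))\le(1+4\kappa)\,\|u_{\bar N}(z)\|^2 .
$$

Integration and (10) give $\pi^-(z)=\|v_N(z)\|^2\le(1+4\kappa)(\pi^+(z)+\varepsilon)$. Again let $\varepsilon\to0$. ∎

**Remark.** Theorems 3 and 5 together give a nonlinear form of the Cottle–Guu test. For $n\ge2$, a $C^1$ map on an open rectangle is a $\mathbf P_*(\kappa)$-map for some $\kappa$ if and only if $H=\sup_xh_2(F'(x))$ is finite. The least such $\kappa$ then satisfies $H\le1+4\kappa\le\lfloor n^2/4\rfloor H$, and both bounds are attained by linear maps.

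## REFERENCES

1. A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139:165–170 (1990).
2. R. W. Cottle and S.-M. Guu, Two characterizations of sufficient matrices, *Linear Algebra Appl.* 170:65–74 (1992).
3. R. W. Cottle, J.-S. Pang, and V. Venkateswaran, Sufficient matrices and the linear complementarity problem, *Linear Algebra Appl.* 114/115:231–249 (1989).
4. D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, *Math. Programming* 204:135–206 (2024).
5. E. de Klerk and M. E.-Nagy, On the complexity of computing the handicap of a sufficient matrix, *Math. Programming* 129:383–402 (2011).
6. M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026).
7. M. Fiedler and V. Pták, Cyclic products and an inequality for determinants, *Czechoslovak Math. J.* 19:428–451 (1969).
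8. D. Gale and H. Nikaido, The Jacobian matrix and global univalence of mappings, *Math. Ann.* 159:81–93 (1965).
9. S.-M. Guu and R. W. Cottle, On a subclass of $\mathbf P_0$, *Linear Algebra Appl.* 223/224:325–335 (1995).
10. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.
11. H. Ma, L. A. Végh, and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).
12. J. Moré and W. Rheinboldt, On P- and S-functions and related classes of $n$-dimensional nonlinear mappings, *Linear Algebra Appl.* 6:45–68 (1973).
13. S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17:691–714 (1992).
14. P. Tseng, Co-NP-completeness of some matrix classification problems, *Math. Programming* 88:183–192 (2000).
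15. H. Väliaho, $\mathbf P_*$-matrices are just sufficient, *Linear Algebra Appl.* 239:103–108 (1996).
16. H. Väliaho, Determining the handicap of a sufficient matrix, *Linear Algebra Appl.* 253:279–298 (1997).
17. Y. B. Zhao and G. Isac, Quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps, exceptional family of elements, and complementarity problems, *J. Optim. Theory Appl.* 105:213–231 (2000).
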